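# A Lower Bound on the Violation of Equipartitioning in the SK Model after a Quench from Infinite Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat-bath dynamics of the zero-field Sherrington–Kirkpatrick (SK) model with centred Gaussian couplings is studied from a uniformly random start. The macroscopic state is taken to be the joint distribution of the spin and $d$ local fields. Each field is obtained by applying the coupling matrix to an arbitrary Lipschitz function of the spin and the preceding fields. We prove that, at every fixed inverse temperature $0<\beta<\infty$ and time $t>0$, a typical configuration of $N\to\infty$ spins is more probable than equipartitioning allows by a factor of at least $e^{gN}$. Here $g=(d+1)^{-Cd}$, and $C$ depends only on $\beta$ and $t$. For the closure of Coolen, Laughton and Sherrington one may take $g\sim\beta^6c_3(t)^2$ as $\beta\to0$, provided the Nishimori–Yamana coefficient $c_3(t)$ is nonzero.

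&nbsp;

The Glauber dynamics of the SK model [1] can be described in two ways. One may keep the whole history of a spin, together with two-time correlation and response functions [2, 3]; rigorous results of this kind are found in [4, 5]. Alternatively, one may look for one-time quantities that specify the present state.

Coolen and Sherrington [6] took the second route. They closed their equations by equipartitioning, the hypothesis that configurations with the same macroscopic state are equally probable. Coolen, Laughton and Sherrington (CLS) [7] chose as the macroscopic state the entire joint distribution of the spins $\sigma_i$ and local fields $h_i$, and obtained close agreement with simulations.

Nishimori and Yamana [8] tested the hypothesis by expanding the logarithm of the probability distribution to third order in $\beta$. They found a term $\beta^3c_3(t)\sum J_{ij}h_ih_j$, which the spin-field distribution does not determine. For a random start,
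$$
c_3(t)=(t-t^2)e^{-2t}+(\tfrac12-2t)e^{-4t}-\tfrac12e^{-6t}. \tag{1}
$$
Yamana *et al.* [9] then observed that this term is strongly correlated with those that CLS retain. Szamel [10] found a related closure for equilibrium correlations to be inexact. Eastham *et al.* [11] argued that zero-temperature dynamics reaches a negligible fraction of the metastable states at a given energy.

These studies are perturbative, approximate or numerical, and each concerns a particular choice of macroscopic variables. The third-order objection of [8] disappears if $\sum_jJ_{ij}h_j$ is added as a second field. One is therefore led to ask whether some finite enlargement, perhaps with nonlinear functions that resum the series, restores equipartitioning.

We show in this letter that, for a quench from infinite temperature, no finite set of fields built with Lipschitz functions does so, at any positive temperature or time. The violation is exponential in $N$, with an exponent that is uniform over all choices of $d$ fields. The proof uses neither replicas nor an expansion in $\beta$, and it applies below the spin glass temperature as well.

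Let $J$ be a real symmetric $N\times N$ matrix with law $\gamma(dJ)\propto\exp(-N\,\mathrm{Tr}J^2/4)\,dJ$, and let $J^\circ$ be $J$ with its diagonal set to zero. The off-diagonal entries are the SK couplings, of variance $1/N$; the diagonal is only a convenience. Put $h=J^\circ\sigma$ and $\theta_i=\tanh\beta h_i$. Each site has a Poisson clock of rate one. When the clock rings, the spin receives the value $\varsigma=\pm1$ with probability
$$
w_{i\varsigma}(\sigma)=\tfrac12(1+\varsigma\theta_i). \tag{2}
$$
This is the dynamics of [8]. The initial configuration is uniform, and $p_t$ is the law of $\sigma(t)$ given $J$. We write $E_J$ for the average at fixed $J$, and $\mathbb P,\mathbb E$ when $J$ is also random. Inside averages, $\sigma$ stands for $\sigma(t)$.

Choose Lipschitz functions $f_a:\mathbb R^a\to\mathbb R$, $a=1,\dots,d$. They may depend on $\beta$ and $t$, but not on $N$. Define
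$$
x^0=\sigma,\qquad v_i^a=f_a(x_i^0,\dots,x_i^{a-1}),\qquad x^a=J^\circ v^a,\qquad
D_{J,\sigma}=\frac1N\sum_i\delta_{(x_i^0,\dots,x_i^d)}. \tag{3}
$$
The CLS theory has $d=1$ and $f_1(x)=x$. Fix a tolerance $\delta>0$. Let $\Omega(J,\sigma)$ be the number of configurations $\tau$ with $\mathrm{dist}(D_{J,\tau},D_{J,\sigma})\le\delta$, where dist is the quadratic Wasserstein distance. If $p_t$ were constant on this shell, we would have $p_t(\sigma)\Omega\le1$. Instead we shall prove
$$
\lim_{N\to\infty}\mathbb P\big\{p_t(\sigma)\,\Omega(J,\sigma)\ge e^{gN}\big\}=1 \tag{4}
$$
in the following two forms.

**(A)** *For all $\beta,t\in(0,\infty)$ there is $C=C(\beta,t)$ such that (4) holds with $g=(d+1)^{-Cd}$, for every $d\ge1$, all Lipschitz $f_1,\dots,f_d$ and every $\delta>0$.*

**(B)** *For the CLS closure, fix $t>0$ with $c_3(t)\ne0$ and fix $\eta\in(0,1)$. For all sufficiently small $\beta>0$, (4) holds with $g=(1-\eta)\beta^6c_3(t)^2$, for every $\delta>0$.*

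The idea is to add to $J$ a rank-one matrix that nearly annihilates $v^1,\dots,v^d$, so that $D_{J,\sigma}$ is preserved. We show that this can be done so as to increase the Gaussian weight exponentially, and that the modified matrix still looks like a typical sample. A typical sample must then have exponentially more configurations in the shell than the dynamics uses.

We write $|u|$ for the Euclidean norm and put $\langle u,v\rangle=u\cdot v/N$, $\|u\|=|u|/\sqrt N$ and $u\otimes v=uv^T/N$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal B_r=\{\|J\|\le r\}$. Constants $C$ depend only on $\beta$ and $t$. The symbols $O$ and $o$ refer to $N\to\infty$ with the other parameters fixed.

Three standard facts about $\gamma$ will be used [12]. The spectrum obeys the semicircle law. The complement of $\mathcal B_3$ has exponentially small measure. A function that is $1$-Lipschitz in $\|\cdot\|_F$ deviates from its mean by $r$ with probability at most $2e^{-Nr^2/4}$.

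&nbsp;

The first step is a concentration inequality. Put $\partial_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$. *Suppose that $J\in\mathcal B_3$, and that $|\nabla f|\le\lambda$ and $|f(\sigma)-f(\tau)|\le\lambda|\sigma-\tau|$ everywhere. Then*
$$
\log E_Je^{f(\sigma)}\le E_Jf(\sigma)+C\lambda^2. \tag{5}
$$

We begin with a gradient estimate in the manner of Bakry and Émery [13]. The generator is $L=\sum_j(\theta_j-\sigma_j)\partial_j$. Let $P_s=e^{sL}$, $u_i=\partial_iP_sf$ and $T_{ij}=\partial_i\theta_j$. The discrete product rule gives
$$
(\partial_s-L)u_i=-u_i+\sum_jT_{ij}(u_j-2\sigma_i\partial_ju_i).
$$
With the flip rate $w_j=(1-\sigma_j\theta_j)/2$, it follows that
$$
\begin{aligned}
(\partial_s-L)|u|^2&=-2|u|^2+2u\cdot Tu-4\sum_{i,j}\big[\sigma_iT_{ij}u_i\partial_ju_i+w_j(\partial_ju_i)^2\big]\\
&\le2\|T\|\,|u|^2+\sum_iu_i^2\sum_jT_{ij}^2/w_j .
\end{aligned}
$$
By Taylor's formula, $T_{ij}$ differs from $\beta J^\circ_{ij}(1-\theta_j^2)$ by at most $CJ_{ij}^2$. The row and column sums of $J_{ij}^2$ are at most $9$, so $\|T\|\le C$. Moreover $|T_{ij}|\le C|J_{ij}|(1-\theta_j^2)$ and $1-\theta_j^2\le4w_j$, so $\sum_jT_{ij}^2/w_j\le C$. The maximum principle yields
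$$
|\nabla P_sf|\le C\lambda\qquad(0\le s\le t). \tag{6}
$$

Next fix $\sigma(0)$ and let $\nu$ be the law of the history reweighted by $e^{f(\sigma(t))}$. Under $\nu$ the update $(i,\varsigma)$ has a modified rate $\tilde w_{i\varsigma}$. We have $\log P_te^f(\sigma(0))=E_\nu f-\mathcal H$, where the relative entropy is
$$
\mathcal H=E_\nu\int_0^t\sum_{i,\varsigma}\Big[\tilde w\log\frac{\tilde w}{w}-\tilde w+w\Big]ds .
$$
Put $\hat w=\min(\tilde w,2)$. Since $w\le1$, the bracket is at least $\frac14(\hat w-w)^2+(\tilde w-\hat w)\log2$.

Retain each update with probability $\hat w/\tilde w$. Let $\hat\sigma$ start at $\sigma(0)$ and perform only the retained updates. A site at which $\hat\sigma$ and $\sigma$ differ must have had a discarded update, so $E_\nu|\hat\sigma(s)-\sigma(s)|^2\le C\mathcal H$. The rates (2) are Lipschitz functions of $\sigma$ in the Euclidean norm, and hence
$$
E_\nu\int_0^t\sum_{i,\varsigma}\big(\hat w_{i\varsigma}-w_{i\varsigma}(\hat\sigma)\big)^2ds\le C\mathcal H .
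$$
Dynkin's formula and (6) now give
$$
E_\nu f(\hat\sigma(t))-P_tf(\sigma(0))
=E_\nu\int_0^t\sum_{i,\varsigma}\big(\hat w_{i\varsigma}-w_{i\varsigma}(\hat\sigma)\big)(\varsigma-\hat\sigma_i)\,\partial_iP_{t-s}f(\hat\sigma)\,ds\le C\lambda\sqrt{\mathcal H}.
$$
Replacing $\hat\sigma(t)$ by $\sigma(t)$ costs another $C\lambda\sqrt{\mathcal H}$. Maximizing over $\mathcal H$, we obtain $\log P_te^f\le P_tf+C\lambda^2$.

The uniform measure on the cube satisfies $\log Ee^F\le EF+C_0\max|\nabla F|^2$, with $C_0$ an absolute constant [14]. Applying this to $F=P_tf$ proves (5). Linear functions have mean zero by the symmetry $\sigma\to-\sigma$, so in particular
$$
E_Je^{v\cdot\sigma}\le e^{C|v|^2}\qquad(J\in\mathcal B_3,\ v\in\mathbb R^N). \tag{7}
$$

&nbsp;

The second step concerns the generalization of $\sum J_{ij}h_ih_j$ to chains of any length. Define the Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $U_{k+1}=xU_k-U_{k-1}$, and put $m_k^N=\langle\sigma,U_k(J)\sigma\rangle$. *Every sequence of sizes $N$ has a subsequence along which each $m_k^N$ converges in probability to a constant $m_k$. These constants satisfy*
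$$
|m_k|\le\frac{(4\beta t)^k}{k!},\qquad M(z):=\sum_{k\ge0}m_kz^k\ge e^{\chi_0tz}\quad(z\ge z_0), \tag{8}
$$
*where $\chi_0,z_0>0$ depend only on $\beta$.*

It is enough to study $\mathbb Em_k^N$. Indeed, for $J\in\mathcal B_3$, (5) applies to $m_k^N$ with $\lambda=O(N^{-1/2})$, so $m_k^N$ concentrates at fixed $J$. The relative entropy between the dynamics with couplings $J'$ and $J$ is at most $CN\|J-J'\|^2$. The entropy inequality, together with (5) for multiples of $m_k^N$, then shows that $E_Jm_k^N$ is $O(1)$-Lipschitz on $\mathcal B_3$. It therefore concentrates in $J$ as well.

We use the familiar relation between Chebyshev polynomials and paths without backtracking [15]. Let $(S_k)_{ij}$ be the sum of $J_{i_0i_1}\cdots J_{i_{k-1}i_k}$ over distinct sites $i_0=i,\dots,i_k=j$, with $S_0=I$. For $k\ge1$ the matrix $J^\circ S_k-S_{k+1}-S_{k-1}$ contains two kinds of terms. The first are paths of length $k-1$ from $i$, multiplied by $\sum_{j\notin\mathrm{path}}J_{ij}^2-1$; this factor has mean square $O(1/N)$. The second are products of $k+1$ distinct edges on $k+1$ sites. Products over different edge sets are orthogonal, so each kind has mean squared Frobenius norm $O(1)$. The same is true of $J-J^\circ$.

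By induction, $\mathbb E\,1_{\mathcal B_3}\|U_k(J)-S_k\|_F=O(1)$. Equation (7) implies $\|E_J\sigma\sigma^T\|\le C$, so $|E_J\langle\sigma,X\sigma\rangle|\le C\|X\|_F/\sqrt N$ for any matrix $X=X(J)$. The complement of $\mathcal B_3$ is negligible, and we conclude that $\mathbb Em_k^N=\mathbb E\langle\sigma,S_k\sigma\rangle+o(1)$.

A history $\xi$ consists of $\sigma(0)$ and the updates $r$, with times $t_r$, sites $i_r$ and new values $\varsigma_r$. Let $n_i$ be the number of updates at $i$; these are independent Poisson variables. Write $\theta_r=\theta_{i_r}(\sigma(t_r-))$. Relative to the law $\mathbb Q$ of histories at $\beta=0$, the history has density $e^{\mathcal L}$, where
$$
\mathcal L(J,\xi)=\sum_r\log(1+\varsigma_r\theta_r). \tag{9}
$$
This function is concave in $J$, because $\log(1+\varsigma\tanh x)=\varsigma x-\log\cosh x$. Put $a_r=\beta(\varsigma_r-\theta_r)$, the weight used in field-free measurements of the response [16]. With $e_i$ the coordinate vectors, define
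$$
R=\sum_ra_r\,\sigma(t_r-)\otimes e_{i_r},\qquad
\Xi=\frac{\beta^2}N\sum_r(1-\theta_r^2)\,\sigma(t_r-)\otimes\sigma(t_r-). \tag{10}
$$
The bounds $\|R\|_F^2\le4\beta^2N^{-1}\sum n_i^2$ and $\|\Xi\|\le\beta^2N^{-1}\sum n_i$ show that these norms have bounded moments of all orders.

Now integrate by parts in the $k$ distinct Gaussian variables of each path in $S_k$. A first derivative gives $N^{-1}\partial\mathcal L/\partial J_{ij}=(R+R^T)_{ij}$. A mixed derivative of $\mathcal L$ vanishes unless all its edges share a site, so only pairs of consecutive edges contribute. For such a pair, $N^{-2}\partial^2\mathcal L/\partial J_{ij}\partial J_{jl}$ is minus the contribution to $\Xi_{il}$ of the updates at $j$.

We may then drop the requirement that the sites be distinct. This adds $O(N^k)$ terms, each of mean size $O(N^{-k-1})$. Thus $\mathbb Em_k^N=\mathbb E\langle\sigma,W_k\sigma\rangle+o(1)$, where
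$$
W_{-1}=0,\qquad W_0=I,\qquad W_k=(R+R^T)W_{k-1}-\Xi W_{k-2}.
$$
Given the past and the time and site of update $r$, the variable $a_r$ has mean zero and variance $\beta^2(1-\theta_r^2)$. Each entry of $N^2(RR^T-\Xi)$ is consequently a sum of martingale differences, the $r$th of which is bounded by $Cn_{i_r}$. Its variance is $O(N)$, so $\mathbb E\|RR^T-\Xi\|_F^2=O(1/N)$. When $\Xi$ is replaced by $RR^T$, the recursion is solved by $\sum_{a+b=k}(R^T)^aR^b$. Hence
$$
\mathbb Em_k^N=\mathbb E\sum_{a+b=k}\langle R^a\sigma,R^b\sigma\rangle+o(1). \tag{11}
$$

To take the limit, introduce
$$
G_N(u,s)=\langle\sigma(u),\sigma(s)\rangle,\qquad F_N(u,s)=\frac1N\sum_{t_r\le s}a_r\sigma_{i_r}(u),
$$
so that $R\sigma(u)=\int_0^t\sigma(s-)F_N(u,ds)$. Moving either argument across an interval $I$ changes these functions by at most $CN^{-1}\sum_i(1+n_i)n_i(I)$, where $n_i(I)$ counts the updates in $I$. By the law of large numbers for the clocks, they are tight in the uniform norm and have continuous limits. Pass to a subsequence converging in law to a possibly random pair $(G,F)$. Then $G$ is $2$-Lipschitz in each variable and is the Gram kernel of a curve of unit vectors $\bar\sigma(u)$ in a real Hilbert space.

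For $s>u$, the difference $F_N(u,s)-F_N(u,u)$ is a martingale in $s$ of variance $O(1/N)$, and it vanishes in the limit. For $t_r\le u$, write $\sigma_{i_r}(u)$ as $\varsigma_r$ plus the later jumps of that spin. This splits $F_N$ into two sums. One runs over single updates, with weights $a_r\varsigma_r$. The other runs over time-ordered pairs of updates at the same site, with weights of modulus at most $4\beta$. Per site, single updates and ordered pairs both have unit limiting density in their time variables. Therefore $F(u,ds)=K(u,s)1_{s<u}\,ds$, with
$$
K(u,s)=\chi(s)+\int_s^ub(v,s)\,dv,\qquad |K|\le2\beta,\qquad |b|\le4\beta. \tag{12}
$$
The compensator of the first sum has density $\beta N^{-1}\sum_i(1-\theta_i^2)$, and its martingale part vanishes. On $\mathcal B_3$ we have $\|h\|\le6$, so at least three quarters of the fields satisfy $|h_i|\le12$. It follows that $\chi\ge\chi_0:=\frac34\beta\,\mathrm{sech}^2(12\beta)$.

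Let $\mathcal K$ be the Volterra operator with kernel $K$. The measures $F_N(u,ds)$ have bounded variation, so uniform convergence passes through the iterated integrals in (11). The moment bounds on $\|R\|_F$ allow us to take expectations, and
$$
m_k=\mathbb E\sum_{a+b=k}\big(\mathcal K^a\bar\sigma(t),\mathcal K^b\bar\sigma(t)\big). \tag{13}
$$
The vector $\mathcal K^a\bar\sigma(t)$ has length at most $(2\beta t)^a/a!$, which proves the first part of (8).

For real $z$, (13) gives $M(z)=\mathbb E(\phi(t),\phi(t))$, where $\phi=\bar\sigma+z\mathcal K\phi$. The component $\psi(u)=(\phi(u),\bar\sigma(0))$ is absolutely continuous and $\psi(0)=1$. For $z>0$, (12) gives
$$
\psi'(u)\ge-2+z\chi(u)\psi(u)-4\beta z\int_0^u|\psi|\qquad\text{a.e.}
$$
As long as $\psi>\frac12$ and $\int_0^u\psi<4\psi(u)/(z\chi_0)$, we therefore have
$$
\psi'\ge(z\chi_0-4-16\beta/\chi_0)\psi\ge\tfrac12z\chi_0\psi\qquad(z\ge z_0).
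$$
This inequality implies $\psi\ge1$ and $\int_0^u\psi\le2\psi(u)/(z\chi_0)$, so the two conditions never fail. Hence $\psi(t)^2\ge e^{\chi_0tz}$, which completes the proof of (8).

&nbsp;

The third step extracts from (8) a direction that $d$ fields cannot control. The function $M$ is entire and is not a polynomial. By Kronecker's criterion, its Hankel matrix has infinite rank. We need a quantitative version for the finite matrix $\mathsf H=(m_{j+k+1})_{0\le j,k<l}$. *There is $l\le Cd$ such that every subspace of $\mathbb R^l$ of codimension at most $d$ contains a unit vector $\alpha$ with*
$$
|\alpha\cdot\mathsf H\alpha|\ge\Delta:=(d+1)^{-Cd}. \tag{14}
$$

Choose $\kappa\ge\max(1,z_0)$ so large that $e^{\chi_0t\kappa/2}\ge24e\,\kappa e^{4\beta t}$. Put
$$
n=2d,\qquad \rho=\kappa n,\qquad l=n+1+\lceil8e\beta t\rho\rceil .
$$
For a unit vector $\alpha$ supported on $\{0,\dots,n\}$, let $Q(z)=\sum\alpha_kz^{n-k}$ and $Q_*=\sum|\alpha_k|\rho^{n-k}\ge1$. Lagrange interpolation at $n+1$ equally spaced points of $[\rho/2,\rho]$ shows that one of these points satisfies $|Q(z)|\ge(8e)^{-n}Q_*$. At that point, by (8),
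$$
|Q(z)M(z)|\ge(3\kappa e^{4\beta t})^nQ_* .
$$

In the power series of $QM$, the terms of degree at most $n$ contribute no more than
$$
Q_*\sum_{k\le n}\frac{(4\beta t\rho)^k}{k!}\le(\kappa e^{4\beta t})^nQ_* .
$$
The terms of degree above $n+l$ contribute no more than $Q_*\sum_{k>l}2^{-k}\le Q_*$. The remaining terms are $\sum_{j<l}(\mathsf H\alpha)_jz^{n+1+j}$, and their sum must have modulus at least $1$. Thus $|\mathsf H\alpha|\ge l^{-1/2}\rho^{-n-l}\ge\Delta$.

This bound holds on a space of dimension $2d+1$. So $\mathsf H$ has $2d+1$ eigenvalues of modulus at least $\Delta$, and $d+1$ of them have the same sign. The span of their eigenvectors meets every subspace of codimension at most $d$ in a nonzero vector. This proves (14).

&nbsp;

The fourth step is the modification of the couplings. For a deterministic vector $\alpha\in\mathbb R^l$ with $|\alpha|\le2$, let
$$
\pi=\sum_{k<l}\alpha_kU_k,\qquad y=\pi(J)\sigma,\qquad\Phi_\sigma(J)=J+\epsilon\,y\otimes y. \tag{15}
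$$
The letter $A$ will denote constants at most $e^{Cl}$, which may grow from line to line. They do not depend on $\epsilon$. We require $|\epsilon|\le\epsilon_0=e^{-C_1l}$, with $C_1=C_1(\beta,t)$ so large that $A\epsilon_0\le\frac18$ for each of the finitely many $A$ below.

On $\mathcal B_5$, the map $J\mapsto y\otimes y$ is bounded by $A$ and is $A$-Lipschitz. Hence $\Phi_\sigma$ is injective there and maps $\mathcal B_3$ into $\mathcal B_4$. By the contraction principle it has an inverse $\Psi_\sigma:\mathcal B_4\to\mathcal B_5$. Define $\Lambda$ by the change of variables
$$
\gamma(dJ')=e^{\Lambda(J,\sigma)}\gamma(dJ),\qquad J'=\Phi_\sigma(J). \tag{16}
$$

Write $\pi(x)=\sum\pi_kx^k$. A variation $X$ of $J$ changes $y$ by $\dot y=\sum_{a,b}\pi_{a+b+1}J^aXJ^b\sigma$, and changes $\Phi_\sigma$ by $X+\epsilon(\dot y\otimes y+y\otimes\dot y)$. By Sylvester's determinant identity, the Jacobian equals the determinant of the following map on $\mathbb R^N$:
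$$
u\mapsto u+\epsilon\sum_{a,b}\pi_{a+b+1}\big(\langle y,J^b\sigma\rangle J^au+\langle u,J^b\sigma\rangle J^ay\big).
$$
The last term has rank at most $l$ and small norm, so it changes the logarithm of the determinant by $O(1)$. Uniformly on $\mathcal B_5$, therefore,
$$
\frac\Lambda N=-\frac\epsilon2\langle y,Jy\rangle-\frac{\epsilon^2}4\|y\|^4+\frac1N\mathrm{Tr}\log\big(1+\epsilon\,\Theta(J)\big)+O(N^{-1}), \tag{17}
$$
where $\Theta$ is the scalar polynomial
$$
\Theta(x)=\Big\langle y,\frac{\pi(x)-\pi(J)}{x-J}\,\sigma\Big\rangle .
$$

The semicircle average over $x$ of $(U_k(x)-U_k(u))/(x-u)$ is $U_{k-1}(u)$. We also have the identity
$$
xU_jU_k-U_{j-1}U_k-U_jU_{k-1}=U_{j+k+1}.
$$
Expand the logarithm in (17) and use these two relations. With probability tending to one, and uniformly in $\alpha$ and $\epsilon$,
$$
\Lambda/N\ge-\tfrac12\epsilon\,\alpha\cdot\mathsf H\alpha-A\epsilon^2-o(1).
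$$
If $\alpha$ satisfies (14), take $|\epsilon|=\epsilon_0\Delta$ with sign opposite to that of $\alpha\cdot\mathsf H\alpha$. Then
$$
\Lambda\ge g_0N,\qquad g_0=\epsilon_0\Delta^2/4\ge(d+1)^{-Cd}. \tag{18}
$$

&nbsp;

The fifth step shows that the modified matrix is typical at exponential order. This is a form of quiet planting [17, 18]. Second-moment bounds for sub-Gaussian spikes independent of the noise are given in [19]; here the spike is produced by the dynamics in the matrix itself.

Let $\mathcal G$ be the set of histories with $\sum n_i^2\le(1+t+t^2)N$; its probability tends to one. Restrict $\mathbb P$ to $\{J\in\mathcal B_3,\ \xi\in\mathcal G\}$, and let $Z$ be the resulting density of $\Phi_\sigma(J)$ with respect to $\gamma$. *Uniformly in $|\alpha|\le2$ and $|\epsilon|\le\epsilon_0$,*
$$
\int Z^2\,d\gamma\le e^{o(N)}. \tag{19}
$$

For $J'\in\mathcal B_4$ and a history $\xi'$ ending at $\sigma'$, put
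$$
\tilde{\mathcal L}(J',\xi')=\mathcal L(\Psi_{\sigma'}J',\xi')-\Lambda(\Psi_{\sigma'}J',\sigma'),\qquad
\bar Z(J')=\int_{\mathcal G}e^{\tilde{\mathcal L}(J',\xi')}\,\mathbb Q(d\xi').
$$
By (16), $Z\le\bar Z$ and $\int_{\mathcal B_4}\bar Z\,d\gamma\le1$.

Fix $J\in\mathcal B_3$, $\xi'\in\mathcal G$ and $\eta\in(0,1)$. We shall construct an orthogonal projection $\Pi$ of rank at most $C\eta^{-3}$ such that, for every $\sigma$ and $y=\pi(J)\sigma$,
$$
\tilde{\mathcal L}(J+\epsilon\,y\otimes y,\xi')-\tilde{\mathcal L}(J,\xi')\le A|\epsilon|N\big(\|\Pi y\|^2+\eta\big)+O(1). \tag{20}
$$
What matters is that $\Pi$ does not depend on $\sigma$ and that the bound is quadratic in $\Pi y$.

Let $J_0=\Psi_{\sigma'}(J)$, $J_1=\Psi_{\sigma'}(J+\epsilon\,y\otimes y)$, $y_0=\pi(J_0)\sigma'$ and $y_1=\pi(J_1)\sigma'$. Then
$$
X:=J_1-J_0=\epsilon\,(y\otimes y-y_1\otimes y_1+y_0\otimes y_0) \tag{21}
$$
has rank at most three and norm at most $A|\epsilon|$. By concavity of (9),
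$$
\mathcal L(J_1,\xi')-\mathcal L(J_0,\xi')\le N\,\mathrm{Tr}(SX),
$$
where $S=\frac12(R+R^T)^\circ$ is evaluated at $(J_0,\xi')$. Since $\xi'\in\mathcal G$, we have $\|S\|_F\le C$.

At most $C\eta^{-2}$ eigenvalues of $S$ exceed $\eta$ in modulus. Take their eigenvectors together with $\sigma'$. Divide $[-5,5]$ into $\lceil10/\eta\rceil$ equal intervals, and split each of these vectors into its components in the corresponding spectral subspaces of $J_0$. Let $\Pi$ project onto the span of all the components, and put $\Pi^\perp=I-\Pi$. Then
$$
\Pi\sigma'=\sigma',\qquad\|\Pi^\perp J_0\Pi\|\le\eta,\qquad\|S-\Pi S\Pi\|\le2\eta .
$$
For $B\in\mathcal B_5$ and $1\le k\le2l$, inserting $\Pi+\Pi^\perp$ between the factors of $B^k$ gives
$$
\|\Pi^\perp B^k\Pi\|\le A\|\Pi^\perp B\Pi\|,\qquad
\|\Pi B^k\Pi-(\Pi B\Pi)^k\|\le A\|\Pi^\perp B\Pi\|^2. \tag{22}
$$

Set $q=\|\Pi y\|$, $x_\perp=\|\Pi^\perp X\Pi\|$ and $x_\parallel=\|\Pi X\Pi\|$. The first inequality in (22) bounds $\|\Pi^\perp y_0\|$ and $\|\Pi^\perp y_1\|$ by $A(x_\perp+\eta)$. Equation (21) then gives $x_\perp\le A|\epsilon|(q+x_\perp+\eta)$, so that $x_\perp\le q+\eta$. The second inequality now yields
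$$
\|\Pi(J_1^k-J_0^k)\Pi\|\le A(x_\parallel+q^2+\eta)\qquad(k\le2l), \tag{23}
$$
and the same bound holds for $\|\Pi(y_1-y_0)\|$. Returning to (21), we find $x_\parallel\le A|\epsilon|(x_\parallel+q^2+\eta)$. Hence $x_\parallel\le A|\epsilon|(q^2+\eta)$, and
$$
\mathrm{Tr}(SX)\le3\|S\|x_\parallel+6\eta\|X\|\le A|\epsilon|(q^2+\eta).
$$

It remains to compare the two values of $\Lambda$. The explicit terms of (17) depend on the spectrum and on the moments $\langle\sigma',J^k\sigma'\rangle$, $k\le2l$. They are $A|\epsilon|$-Lipschitz in these moments, which by (23) differ between $J_0$ and $J_1$ by at most $A(q^2+\eta)$. At fixed $\Theta$, a perturbation of rank three changes the trace by $O(1)$, by interlacing. This proves (20).

Let $\zeta$ be a standard Gaussian vector in the range of $\Pi$. By (7),
$$
E_J\,e^{A|\epsilon||\Pi y|^2}=E_\zeta E_J\,e^{\sqrt{2A|\epsilon|}\,\zeta\cdot\pi(J)\sigma}\le E_\zeta\,e^{|\zeta|^2/4}\le2^{\mathrm{rank}\,\Pi}.
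$$
Exponentiate (20) and average over $\sigma$ before integrating over $\xi'$. This gives
$$
\int Z^2d\gamma\le\int_{\mathcal B_3}E_J\bar Z(\Phi_\sigma J)\,\gamma(dJ)\le e^{\eta N+O(1)}\int_{\mathcal B_3}\bar Z\,d\gamma\le e^{\eta N+O(1)}.
$$
Since $\eta$ is arbitrary, (19) follows.

&nbsp;

We can now count configurations. Let $g<g_0$, and suppose that the probability of $p_t(\sigma)\Omega<e^{gN}$ stays bounded away from zero along a sequence of sizes. Pass to a subsequence as in the second step.

For $J,J'\in\mathcal B_4$, induction in (3) shows that $\|x^a\|,\|v^a\|\le C_f$ and
$$
\mathrm{dist}(D_{J',\sigma},D_{J,\sigma})\le C_f\max_a\|(J'-J)^\circ v^a\|. \tag{24}
$$
Here $v^a$ is computed from $(J,\sigma)$, and $C_f$ depends only on $f_1,\dots,f_d$.

Discarding an event of vanishing probability, we may assume that $J\in\mathcal B_3$, that $\xi\in\mathcal G$, and that (18) holds for every unit $\alpha$ satisfying (14). By (7), we may also assume that all entries of $U_k(J)\sigma$, $k<l$, have modulus at most $N^{1/4}$.

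Round the vectors $(x_i^0,\dots,x_i^d)$ to a fixed fine lattice. This gives a distribution $\omega$ within $\delta/4$ of $D_{J,\sigma}$, with second moment bounded by a constant $C'$. For every $\lambda>0$, the number of possible $\omega$ is at most
$$
e^{\lambda C'N}\prod_{x\ne0}\big(1-e^{-\lambda|x|^2}\big)^{-1},
$$
where the product runs over the lattice and converges. The number is therefore $e^{o(N)}$.

Classify the outcomes by $\omega$, by the integer part $j$ of $\log\Omega$, and by the $dl$ overlaps $\langle U_k(J)\sigma,v^a\rangle$ rounded to a small fixed precision. Some class $\mathcal A$ of outcomes with $p_t(\sigma)\Omega<e^{gN}$ has
$$
\mathbb P(\mathcal A)\ge e^{-o(N)}. \tag{25}
$$
The rounded overlaps of this class form $d$ vectors in $\mathbb R^l$. By (14), choose a unit vector $\alpha$ orthogonal to all of them, and choose $\epsilon$ as in (18). For $J'=\Phi_\sigma(J)$,
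$$
(J'-J)^\circ v^a=\epsilon\langle y,v^a\rangle y-\epsilon\,\mathrm{diag}(y_i^2/N)\,v^a .
$$
On $\mathcal A$, the first term is as small as we please if the precision is fine enough. The second has norm $O(N^{-1/2})$. Thus (24) gives $\mathrm{dist}(D_{J',\sigma},\omega)\le\delta/2$.

Let $\mathcal N_r(J)$ count the configurations $\tau$ with $\mathrm{dist}(D_{J,\tau},\omega)\le r$. On $\mathcal A$ we have $\mathcal N_{3\delta/4}(J)\le\Omega\le e^{j+1}$. By (25), the set of $J\in\mathcal B_3$ with $\mathcal N_{3\delta/4}(J)\le e^{j+1}$ has measure at least $e^{-o(N)}$. By (24), a Frobenius neighbourhood of this set, of radius independent of $N$, lies in
$$
\mathcal J=\{J'\in\mathcal B_4:\mathcal N_{\delta/2}(J')\le e^{j+1}\}.
$$
Gaussian concentration implies $\gamma(\mathcal J^c)\le e^{-cN}$ for some $c>0$. Hence (19) and the Cauchy–Schwarz inequality give
$$
\mathbb P(\mathcal A,\ J'\notin\mathcal J)\le e^{-cN/2+o(N)}. \tag{26}
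$$
On the other hand, $p_t(\sigma)\le e^{gN-j}$ and $\Lambda\ge g_0N$ on $\mathcal A$. Making the change of variables (16) for each $\sigma$ and summing, we get
$$
\mathbb P(\mathcal A,\ J'\in\mathcal J)\le e^{gN-j}e^{-g_0N}\int_{\mathcal J}\mathcal N_{\delta/2}(J')\,\gamma(dJ')\le e^{1-(g_0-g)N}. \tag{27}
$$
Equations (26) and (27) contradict (25). Thus (4) holds for every $g<g_0$, and statement (A) is proved.

&nbsp;

For the CLS closure the modification can be chosen explicitly. Take $\pi(x)=x-m_1$. Then $\langle y,\sigma\rangle\to0$, so the macroscopic state is preserved and $\Theta\to0$. Also
$$
\langle y,Jy\rangle\to B:=m_3-2m_1m_2+m_1^3,\qquad\|y\|^2\to Y:=1+m_2-m_1^2 .
$$
With $\epsilon=-B/Y^2$, equation (17) gives $\Lambda/N\to B^2/(4Y^2)$. The constants in the first, fourth and fifth steps are uniform for $\beta\le1$. By (8), $|\alpha|\le2$ and $|\epsilon|\le\epsilon_0$ when $\beta$ is small. The counting argument therefore applies to every $g<B^2/(4Y^2)$.

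To evaluate $B$, couple the dynamics to that at $\beta=0$, using the same initial state, clocks and random numbers. An update has different outcomes in the two systems with probability $|\theta_r|/2$. For $J\in\mathcal B_3$, the mean number of such updates is at most $3\beta tN$. As $\beta\to0$, the vector $\sigma$ and the matrix $R/\beta$ therefore approach their values for independent spins. The convergence is in probability, in $\|\cdot\|$ and $\|\cdot\|_F$ respectively, and is uniform in $N$.

By (11) and the moment bounds on $R/\beta$, we get $m_k/\beta^k\to\mu_k$, uniformly over subsequences. Here $\mu_k$ is given by (13) with $K=e^{-(u-s)}$ and $G=e^{-|u-s|}$. Represent $\bar\sigma$ by a stationary Ornstein–Uhlenbeck process driven by a Brownian motion $W$. Then $d\phi=(z-1)\phi\,du+\sqrt2\,dW$. It follows that $\mu_0=1$ and, for $k\ge1$, $\dot\mu_k=2(\mu_{k-1}-\mu_k)$ with $\mu_k(0)=0$. Thus
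$$
\mu_k=1-e^{-2t}\sum_{j<k}\frac{(2t)^j}{j!},
$$
and
$$
\mu_3-2\mu_1\mu_2+\mu_1^3=(2t-2t^2)e^{-2t}+(1-4t)e^{-4t}-e^{-6t}=2c_3(t). \tag{28}
$$
Hence $B^2/(4Y^2\beta^6)\to c_3(t)^2$, which proves (B). Equation (28) recovers the coefficient (1) by a route independent of [8]. The field-correlation term thus produces an extensive entropy deficit, despite its strong correlation with the CLS variables.

Statement (A) also limits what higher orders of the expansion can achieve. Consider any normalized trial distribution $p^*(\sigma)=\exp[NV(D_{J,\sigma})]$. The functional $V$ may depend on $\beta$, $t$, $N$ and $J$, provided its modulus of continuity is uniform in $N$ and $J\in\mathcal B_3$. Summing over a shell gives $p^*(\sigma)\Omega\le e^{\eta N}$, where $\eta\to0$ as $\delta\to0$. The negative part of $\log(p_t/p^*)$ has mean at most one under $p_t$, so (4) implies
$$
\liminf_{N\to\infty}\frac1N\,\mathbb E\sum_\sigma p_t(\sigma)\log\frac{p_t(\sigma)}{p^*(\sigma)}\ge(d+1)^{-Cd}. \tag{29}
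$$
Any exponent made of finitely many tree-shaped terms, such as those of [8], is of this form once its polynomials are cut off at an arbitrary level independent of $N$. So is any resummation into Lipschitz functions of finitely many fields. No such formula is exact to exponential order. To reach a relative entropy $\varepsilon$ per spin, one needs at least a constant multiple of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ fields as $\varepsilon\to0$.

As to the scope of the result, the proof uses centred Gaussian couplings, zero external field, the rates (2) and a uniform start, with $N\to\infty$ at fixed $t$. A finite initial temperature, which [8] also allows, is not treated, and we do not claim a matching upper bound. The bound concerns the microscopic distribution. It is compatible with the numerical accuracy of the CLS equations for the spin-field distribution [7, 9].

&nbsp;

[1] D. Sherrington and S. Kirkpatrick: Phys. Rev. Lett. **35** (1975) 1792.

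[2] H.-J. Sommers: Phys. Rev. Lett. **58** (1987) 1268.

[3] G. Szamel: arXiv:2611.04078.

[4] M. Grunwald: Probab. Theory Relat. Fields **106** (1996) 187.

[5] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová: arXiv:2506.09877.

[6] A. C. C. Coolen and D. Sherrington: J. Phys. A **27** (1994) 7687.

[7] A. C. C. Coolen, S. N. Laughton and D. Sherrington: Phys. Rev. B **53** (1996) 8184; S. N. Laughton, A. C. C. Coolen and D. Sherrington: J. Phys. A **29** (1996) 763.

[8] H. Nishimori and M. Yamana: arXiv:cond-mat/9512167.

[9] M. Yamana, H. Nishimori, T. Kadowaki and D. Sherrington: arXiv:cond-mat/9705019.

[10] G. Szamel: J. Phys. A **30** (1997) 5727.

[11] P. R. Eastham, R. A. Blythe, A. J. Bray and M. A. Moore: arXiv:cond-mat/0601402.

[12] G. W. Anderson, A. Guionnet and O. Zeitouni: *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[13] D. Bakry and M. Émery: Lecture Notes in Math. **1123** (1985) 177. For a recent use of their method in the SK model, see S. Wang: arXiv:2608.22159.

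[14] S. G. Bobkov and F. Götze: J. Funct. Anal. **163** (1999) 1.

[15] S. Sodin: J. Math. Phys. **48** (2007) 123503.

[16] C. Chatelain: J. Phys. A **36** (2003) 10739; F. Ricci-Tersenghi: Phys. Rev. E **68** (2003) 065104.

[17] D. Achlioptas and A. Coja-Oghlan: Proc. 49th IEEE FOCS (2008) 793.

[18] F. Krzakala and L. Zdeborová: Phys. Rev. Lett. **102** (2009) 238701.

[19] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra: Ann. Statist. **46** (2018) 2416.
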